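# Unfolding Rough Manifolds

Claude

*Autonomous unpublished manuscript*

## The Critical Hölder Exponent of Parallel Transport Unfolding Is 1/4

**Abstract.** Parallel Transport Unfolding (PTU) estimates geodesic distances by aligning consecutive tangent planes along a path. Its justification is that these alignments approximate the Levi-Civita connection. We ask how smooth an isometric embedding must be for this to hold. Along a prescribed curve, the ambient and intrinsic connections are known to agree for $C^{1,\alpha}$ embeddings when $\alpha>1/2$, and can disagree when $\alpha<1/2$. Manifold learning, however, needs only most paths to be unfolded correctly, and we prove that the critical exponent then drops to $1/4$. For $\alpha\le1/2$, unfolding geodesics with $N$ edges and exact tangent planes gives a mean distance error of $O(N^{1-4\alpha}\log^3N)$. For $1/4\le\alpha<1/2$ this rate is sharp, up to the logarithm, on every closed manifold of dimension at least two. At $\alpha=1/4$ almost every straight segment can unfold into a circular arc, and below $1/4$ almost all distance estimates can collapse to zero.

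## 1 Introduction

Isomap [2] approximates a geodesic distance by adding up chord lengths. The PTU method of Budninskiy, Yin, Feng, Tong and Desbrun [1] instead unrolls a path into a flat space and measures the distance between its ends. Detours around holes then no longer inflate the estimate.

This change brings in one more derivative. Lengths depend on the metric, whereas a connection depends on its derivatives. For a smooth embedding the difference is harmless. A crumpled sheet, or a dataset with wrinkles at every scale, may have a smooth intrinsic metric and tangent planes that are only Hölder continuous. In this paper we determine how much of this roughness unfolding can tolerate.

### 1.1 Previous Work

**Smooth embeddings.** The analysis in [1] rests on the convergence theorem of Singer and Wu [3] for smooth submanifolds. Zhang [4] proves second-order convergence of discrete parallel transport for analytic families of subspaces. Optimal rates for estimating geodesic distances are known on submanifolds of class $C^2$ or better [5, 6].

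**Rough embeddings.** The study of parallel transport on $C^{1,\alpha}$ surfaces goes back to Borisov [7]. De Lellis and Inauen [8] proved that, for $\alpha>1/2$, the connection induced by the ambient space equals the Levi-Civita connection along every $C^2$ curve. For each $\alpha<1/2$ they constructed an embedded spherical cap on whose boundary the equality fails. Cao and Inauen [9] extended this dichotomy to general hypersurfaces of a Riemannian manifold.

Rough isometric embeddings are abundant [10]. For instance, for any $\alpha<1/3$, every short immersion of a smooth Riemannian disk into $\mathbb R^3$ is a uniform limit of $C^{1,\alpha}$ isometric immersions [11].

### 1.2 Shortcomings of current guarantees

The results above suggest that PTU should be unreliable below $C^{1,1/2}$. Yet the counterexamples of [8, 9] exhibit a failure along one prescribed hypersurface. PTU passes all its distances to multidimensional scaling (MDS), which is insensitive to a vanishing fraction of bad pairs. The relevant question is therefore: *for which $\alpha$ are most paths unfolded correctly?* We know of no earlier agreement theorem below $1/2$.

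### 1.3 Overview and contributions

We show that the answer is $\alpha>1/4$.

- **Convergence.** For $\alpha>1/4$, the discrete connection converges in mean square to the Levi-Civita connection along paths in general position, in every dimension and codimension (Proposition 4). Distances converge in mean (Proposition 5), and flat domains with holes are recovered by MDS (Proposition 6).
- **Failure.** On suitable embeddings of the plane, straight segments unfold into circular arcs or collapse (Proposition 8).
- **Sharp rate.** The mean error $N^{1-4\alpha}$ is attained on every closed manifold, including at the endpoint $\alpha=1/4$ (Proposition 9).

Several of our tools are borrowed. Estimate (A.2) is a form of the quadratic estimate of Conti, De Lellis and Székelyhidi [12]. The gain from averaging over directions is the mechanism behind velocity averaging lemmas [13], and Proposition 3 is a dyadic argument in the style of Rademacher and Menshov. The counterexamples use Nash's normal perturbations and free maps [10, 14], with a finite iteration in the spirit of Källén [15]. Their drift resembles the torsion produced by homogenizing dislocations [16].

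### 1.4 Notations and assumptions

Throughout, $(\mathcal M,g)$ is a smooth connected Riemannian manifold without boundary, of dimension $d\ge2$. The map $u:\mathcal M\to\mathbb R^D$ is isometric and locally $C^{1,\alpha}$, with $0<\alpha\le1/2$. Matrices carry the operator norm unless stated otherwise. Constants $C,c>0$ never depend on the edge length $h$ or the number of edges $N$. We write $\theta=h^\alpha$ in Section 3 and Appendix A, and note that $h\le\theta^2$ for $h\le 1$.

We study the unfolding step itself. Tangent planes are exact, and paths are chosen independently of $u$.

## 2 Primer on PTU

### 2.1 PTU at a glance

PTU joins each pair of samples by a polyline, unfolds the polyline into $\mathbb R^d$, and applies MDS to the end-to-end distances.

### 2.2 Computations involved

**Discrete connection.** Let $x_0,\dots,x_N$ be the vertices of a broken geodesic. Changing the orthonormal bases of the tangent planes only moves the unfolding by a fixed orthogonal map. We may therefore use orthonormal frames $E_j:\mathbb R^d\to T_{x_j}\mathcal M$ that are Levi-Civita parallel along the path. Set
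$$\mathbb T_j=du(x_j)E_j,\qquad O_j=\mathbb T_j^t\,\mathbb T_{j+1}.$$
The discrete connection $R_j$ of [1] is the orthogonal polar factor of the *overlap matrix* $O_j$.

**Unfolding.** The accumulated rotations and the unfolded vertices are
$$H_k=R_0\cdots R_{k-1},\qquad \mathbf y_k=\sum_{j<k}H_j\,\mathbb T_j^t\big(u(x_{j+1})-u(x_j)\big).$$
In our frames, $H_k-\mathrm{Id}$ is exactly the discrepancy between discrete and Levi-Civita transport.

**Distances.** If $x,x'$ are joined by a unique minimizing geodesic, we cut it into $N$ equal arcs and set $d_N(x,x')=|\mathbf y_N|$. Projection does not lengthen chords, so $d_N\le d_g$.

### 2.3 Discussion

The two exponents can be anticipated as follows. Neighboring tangent planes differ by an angle $\theta$, and each edge creates a spurious rotation of size $\theta^2$. Adding these gives $N\theta^2$, which tends to zero for $\alpha>1/2$. We will show that along most paths they cancel, leaving $\sqrt N\theta^2$. A further term of size $N\theta^4$ need not cancel. Both quantities become critical at $\alpha=1/4$.

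## 3 Unfolding Rough Manifolds

### 3.1 Paths in general position

A polyline $\sigma=(\sigma_0,\dots,\sigma_N)$ in $\mathbb R^d$ is *$(h,\Lambda)$-regular* if
$$Nh\le\Lambda,\qquad|\sigma_{j+1}-\sigma_j|\le h,\qquad|\sigma_j-\sigma_k|\ge\Big(\frac{|j-k|}{\Lambda}-1\Big)h .$$
Examples are evenly divided segments, and paths with fewest edges in a grid graph filling a bounded Lipschitz domain.

A *placement* is a scaled frame $F_0=sE_0$ at a point $x_0$, with $E_0$ orthonormal and $s>0$. We roll $\sigma$ onto $\mathcal M$ by setting $x_{j+1}=\exp_{x_j}F_j(\sigma_{j+1}-\sigma_j)$, where $F_j=sE_j$ is transported in parallel. The exact Cartan development of this path has vertices $s(\sigma_k-\sigma_0)$.

Let $\mu=dE\,ds/s$, where $dE$ is the natural volume on the orthonormal frame bundle. Each map $F_j\mapsto F_k$ preserves $\mu$, because the standard horizontal flows preserve $dE$. Right multiplication by a rotation or a positive scalar preserves $\mu$ as well. For a compact set $K\subset\mathcal M$, let $\mathcal P_K$ be the set of placements with $1\le s\le2$ whose rolled path exists and stays in $K$.

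### 3.2 Error along one edge

Let $A_j$ be the skew-symmetric part of $O_j$, and put $h_m=2^{-m}h$ and $\theta_m=h_m^\alpha$. The key structural fact is that $A_j$ is a telescoping term plus a divergence.

**Proposition 1:** *Work in a compact subset of a chart, with $h$ small. There are a matrix field $B(x)$ and smooth matrix-valued functions $f_m^p(x,w)$, for $m\ge0$, $1\le p\le d$ and $|w|\le Ch$, such that*
$$|B|\le C\theta^2,\qquad|\partial^r_{x,w}f^p_m|\le C\,\theta\,\theta_m\,h_m^{1-r}\quad(r=0,1,2),\tag{1}$$
*with the following property. For every edge of length at most $3h$, writing $w_j=x_{j+1}-x_j$ and $\operatorname{div}f_m=\sum_p\partial_{x^p}f^p_m$,*
$$R_j=\mathrm{Id}+A_j+O(\theta^4),\qquad\mathbb T_j^t\big(u(x_{j+1})-u(x_j)\big)=E_j^{-1}\exp_{x_j}^{-1}x_{j+1}+O(h\theta^2),\tag{2}$$
$$A_j=E_j^t\Big(B(x_{j+1})-B(x_j)+\sum_m\operatorname{div}f_m(x_j,w_j)\Big)E_j+O(h\theta^2).\tag{3}$$

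The proof is in Appendix A.

### 3.3 Cancellation along a path

For an interval $I$ of indices, write $S_I=\sum_{j\in I}A_j$.

**Proposition 2:** *If $\sigma$ is $(h,\Lambda)$-regular, $h$ is small, and $I$ has $n$ elements, then*
$$\int_{\mathcal P_K}|S_I|^2\,d\mu\le C\,\theta^4\,n\log(n+1).$$

*Proof:* We cut $I$ into boundedly many pieces, so that $nh\le\ell_0$ for a small constant $\ell_0$. By invariance of $\mu$ we may assume that $I$ starts at $0$. By compactness, it suffices to bound $\int|S_I|^2\chi\,d\mu$. Here $\chi(F_0)\ge0$ is smooth and compactly supported on placements with $1/2<s<3$ based in a small coordinate ball. For $\ell_0$ small, the whole piece stays in one chart.

Since $E_{j+1}-E_j=O(h)$, summation by parts shows that the $B$ terms in (3) contribute $O(\theta^2)$ to $S_I$. So does the remainder.

Fix $m$ and a matrix entry, and let $\zeta_j$ be that entry of $E_j^t\operatorname{div}f_m(x_j,w_j)E_j$. Then $|\zeta_j|\le C\theta\theta_m$. We claim that
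$$\Big|\int\zeta_j\,\zeta_k\,\chi\,d\mu\Big|\le\frac{C\,\theta^2\theta_m^2}{1+|j-k|}.\tag{4}$$
Summing (4) over $j,k$ and applying Minkowski's inequality in $m$ proves the proposition, since $\sum_m\theta_m\le C\theta$.

Estimate (4) is trivial for $|j-k|\le2\Lambda$. Otherwise put $\ell=|j-k|h$, so that $|\sigma_j-\sigma_k|\ge\ell/(2\Lambda)$, and use $F_k$ as the variable of integration. In coordinates, rolling solves
$$\dot x=F\dot\sigma,\qquad\dot F=-\Gamma(x)(F\dot\sigma)F,$$
where $\Gamma(x)(w)$ is the matrix of Christoffel symbols contracted with $w$. By smooth dependence on the initial data $(x_k,F_k)$,
$$x_j=x_k+F_k(\sigma_j-\sigma_k)+O(\ell^2)\quad\text{in }C^2 .$$
Likewise, $E_j$, $E_k$ and $\chi$ are bounded in $C^1$, and $w_j,w_k$ are $O(h)$ in $C^1$.

We now rotate and dilate the path about $x_k$. Choose $L_i\in\mathbb R\,\mathrm{Id}\oplus\mathfrak{so}(d)$ with $L_i(\sigma_j-\sigma_k)=e_i$ and $|L_i|\le C/\ell$. Let $X_i$ generate the $\mu$-preserving flow $F_k\mapsto F_ke^{tL_i}$. Then $X_ix_k=0$, and the matrix
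$$\mathsf J=(X_1x_j,\dots,X_dx_j)=F_k+O(\ell)$$
has a bounded inverse. Moreover,
$$X_i\mathsf J,\ X_iE_j,\ X_iE_k,\ X_i\chi=O(1/\ell),\qquad X_iw_j,\ X_iw_k=O(h/\ell).$$
The chain rule and (1) give
$$(\partial_{x^p}f^p_m)(x_j,w_j)=\sum_i(\mathsf J^{-1})_{ip}\,X_i\big[f^p_m(x_j,w_j)\big]+O(\theta\theta_mh/\ell).$$
The remainder contributes $O(\theta^2\theta_m^2h/\ell)$ to the integral in (4).

In the main term we integrate $X_i$ by parts. Because $x_k$ does not move, (1) gives $|X_i\zeta_k|\le C\theta\theta_mh/(h_m\ell)$. The terms in which $X_i$ falls on $\mathsf J^{-1}$, $E_j$ or $\chi$ obey the same bound. Multiplying by $|f_m^p|\le C\theta\theta_mh_m$ again yields $O(\theta^2\theta_m^2h/\ell)$. As $h/\ell=1/|j-k|$, this proves (4). ∎

### 3.4 Products of rotations

For $d\ge3$ the rotations do not commute. We control their product through sums over dyadic intervals $I\subset[0,2^{L-1})$, where $L=1+\lceil\log_2N\rceil$. For $j\ge N$ we set $R_j=\mathrm{Id}$ and $A_j=0$.

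**Proposition 3:** *Suppose that $|R_j-\mathrm{Id}-A_j|\le\delta$ for all $j$, and let $\mathcal E=N\delta+\sum_{I\text{ dyadic}}|S_I|^2$. Then $\max_k|H_k-\mathrm{Id}|^2\le128\,L\,\mathcal E$.*

*Proof:* The left side is at most $4$, so we may assume $\mathcal E\le1/(32L)$. Let $H_I$ be the ordered product over $I$, and let $\Delta_I=|H_I-\mathrm{Id}|$. If $I',I''$ are the halves of $I$, then
$$H_I-\mathrm{Id}=(H_{I'}-\mathrm{Id})+(H_{I''}-\mathrm{Id})+(H_{I'}-\mathrm{Id})(H_{I''}-\mathrm{Id}).$$
Iterating gives
$$\Delta_I\le|S_I|+\delta\,\#(I\cap[0,N))+\sum_{I'\subsetneq I\text{ dyadic}}\Delta_{I'}^2 .$$
Let $Y_l$ be the sum of $\Delta_I^2$ over dyadic intervals with at most $2^l$ elements, and let $Y_{-1}=0$. Taking the $\ell^2$ norm over one level, we get
$$Y_l-Y_{l-1}\le2\sum_{\#I=2^l}|S_I|^2+2(\mathcal E+Y_{l-1})^2 .$$
By induction, $Y_l\le2\mathcal E+32L\mathcal E^2\le3\mathcal E$. Each $H_k$ is a product of at most $L$ distinct orthogonal blocks $H_I$. Cauchy–Schwarz now gives $|H_k-\mathrm{Id}|^2\le3L\mathcal E$. ∎

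### 3.5 Discussion

We can now state our main result and draw its consequences.

**Proposition 4:** *There is a constant $C$, depending only on $\mathcal M,g,u,\alpha,K,\Lambda$, such that every $(h,\Lambda)$-regular polyline satisfies*
$$\int_{\mathcal P_K}\max_k\Big(|H_k-\mathrm{Id}|^2+|\mathbf y_k-s(\sigma_k-\sigma_0)|^2\Big)\,d\mu\le C\,Nh^{4\alpha}\log^3(N+1).$$
*Since $N\le\Lambda/h$, the right side tends to zero with $h$ whenever $\alpha>1/4$.*

*Proof:* We may assume that $h$ is small, as the left side is bounded. Apply Proposition 3 with $\delta=C\theta^4$. Proposition 2 gives $\int_{\mathcal P_K}\mathcal E\,d\mu\le CN\theta^4\log^2(N+1)$, which settles the first term. For the second, (2) shows that
$$|\mathbf y_k-s(\sigma_k-\sigma_0)|\le2\Lambda\max_j|H_j-\mathrm{Id}|+C\theta^2.\qquad∎$$

**Proposition 5:** *If $\mathcal M$ is closed and $N\ge2$, then*
$$\iint_{\mathcal M\times\mathcal M}(d_g-d_N)\le C\,N^{1-4\alpha}\log^3N .$$
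*For $\alpha>1/4$, it follows that $d_{2^i}\to d_g$ almost everywhere.*

*Proof:* Let $e$ be the unit direction of the geodesic in the parallel frame. We have $d_N\ge e\cdot\mathbf y_N$ and $e\cdot H_je=1-\frac12|H_je-e|^2$. Hence (2) gives
$$d_g-d_N\le C\max_j|H_j-\mathrm{Id}|^2+CN^{-2\alpha},$$
and $N^{-2\alpha}\le N^{1-4\alpha}$.

Minimizing geodesics of length in $[\ell,2\ell]$ are placements of an evenly divided segment of length $\ell$. The Jacobian of $\exp$ is bounded, so the volume on these pairs is at most $C\ell^d$ times the image of $\mu$. We apply Proposition 4 and sum over $\ell=2^{-i}\operatorname{diam}\mathcal M$. For $\alpha>1/4$ the resulting bounds are summable along powers of two, which gives the last claim. ∎

The next statement covers the non-convex domains for which PTU was designed.

**Proposition 6:** *Let $\mathcal M$ be an open subset of $\mathbb R^d$, and let $h\le1/2$. Take $n$ points of $\mathbb R^d$, with an $(h,\Lambda)$-regular polyline joining each pair. Place this configuration by a random similarity, drawn uniformly from a fixed set of positive Haar measure whose members have ratio in $[1,2]$ and map all the polylines into $K$. Let $\mathbf G$ be the Gram matrix of the centered placed points. Let $\mathbf Z$ be the $d\times n$ output of MDS applied to the unfolded distances. Then*
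$$\mathbb E\,\tfrac1n\|\mathbf Z^t\mathbf Z-\mathbf G\|_F\le C\,h^{2\alpha-1/2}\log^{3/2}(1/h).$$

*Proof:* In flat space, rolling applies a similarity. By Proposition 4, each distance therefore has mean square error at most $Ch^{4\alpha-1}\log^3(1/h)$. The distances are bounded, so the same holds for their squares. Double centering does not increase the Frobenius norm, so the estimated Gram matrix satisfies the stated bound. Finally, $\mathbf Z^t\mathbf Z$ is a nearest positive semidefinite matrix of rank at most $d$ to that estimate, which costs a factor of two. ∎

**Crumpled surfaces.** Proposition 4 applies to the surfaces of [11] when $1/4<\alpha<1/3$. Such a surface can fit in an arbitrarily small ball of $\mathbb R^3$, and its tangent planes still recover its Levi-Civita transport. Consider a small geodesic triangle whose vertices are random with a bounded joint density. Applying the estimate to each side shows that the discrete holonomy converges in probability to the rotation by the enclosed total curvature.

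## 4 Results on Wrinkled Embeddings

We now show that the exponent and the rate cannot be improved. We use Nash's theorem [14]: every smooth metric on a closed manifold is induced by a smooth embedding into some Euclidean space.

### 4.1 An explicit wrinkle

Let $b_{\pm1}=\pm2-4i$ and $b_{\pm2}=\mp1+i$. Define $W:\mathbb R^2\to\mathbb C^8=\mathbb R^{16}$ by
$$W=\tfrac1{\sqrt{69}}\Big(\big(e^{ilx^2}(1+b_le^{ix^1})\big)_{l=\pm1,\pm2},\ \sqrt{23}\,e^{ix^1},\ e^{ix^2},\ e^{i(x^1+x^2)},\ e^{i(x^1-x^2)}\Big),$$
where $x=(x^1,x^2)$.

Write $\Omega(x,x')=DW(x)^tDW(x')$. Let $w=x'-x$, and let $\bar x$ be the first coordinate of $(x+x')/2$. Put $\xi_l=(0,l)^t$, $\eta_l=(1,l)^t$ and $\gamma_l=w^1/2+lw^2$. Expanding gives
$$\Omega=\Omega_0(w)+\tfrac1{69}\operatorname{Re}\Big(e^{i\bar x}\sum_lb_l\big(\xi_l\eta_l^t\,e^{i\gamma_l}+\eta_l\xi_l^t\,e^{-i\gamma_l}\big)\Big),$$
where $\Omega_0$ is symmetric and $\Omega_0(0)=\mathrm{Id}$. Since $\sum lb_l=\sum l^2b_l=0$, the second term vanishes at $w=0$. Thus $W$ is isometric.

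The map $W$ is also *free*: its five first and second partial derivatives are linearly independent at each point. This is seen on the components with frequencies $(1,0)$, $(0,1)$ and $(1,1)$.

We will need
$$\operatorname{tr}\Omega=\operatorname{tr}\Omega_0(w)+\operatorname{Re}\big(e^{i\bar x}P(w)\big),\qquad\Omega_{21}-\Omega_{12}=\operatorname{Re}\big(e^{i\bar x}Q(w)\big),\tag{5}$$
where $P=\frac2{69}\sum l^2b_l\cos\gamma_l$ and $Q=\frac{2i}{69}\sum lb_l\sin\gamma_l$. Direct evaluation gives
$$Q(0,t)=\tfrac{16}{69}\sin t\,(1-\cos t),\qquad P(t,\pi)=\tfrac{32i}{69}\cos\tfrac t2,\qquad Q(t,\pi)=-\tfrac{16i}{69}\sin\tfrac t2 .\tag{6}$$
The real-analytic function $\beta=-\frac1{200}\operatorname{Re}(\bar PQ)$ is therefore nonzero almost everywhere.

### 4.2 Wrinkles at infinitely many scales

In the rest of this section, $\theta$ denotes the slope of the wrinkles.

**Proposition 7:** *Let $\theta(\lambda)\to0$ as $\lambda\to\infty$, with $\theta(\lambda)\ge c\lambda^{-1/2}$. There are an isometric embedding $U:\mathbb R^2\to\mathbb R^D$ and integers $\lambda_q\to\infty$ with the following properties.*

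1. *$U$ is $C^{1,\alpha}$ for every $\alpha$ such that $\theta(\lambda)=O(\lambda^{-\alpha})$.*
2. *For each fixed $C_0$, with $\lambda=\lambda_q$ and $\theta=\theta(\lambda)$, uniformly for $|x-x'|\le C_0/\lambda$,*
$$DU(x)^tDU(x')=\mathrm{Id}+\tfrac{\theta^2}5\big(\Omega(\lambda x,\lambda x')-\mathrm{Id}\big)+O\big(\theta\lambda^{-1}\log\lambda\big).\tag{7}$$

The proof is in Appendix B.

### 4.3 Arcs and collapse

**Proposition 8:** *For each of the following statements, there are an isometric embedding of $\mathbb R^2$ and a sequence $N\to\infty$ along which it holds.*

- *(a) The embedding is $C^{1,1/2}$, and the unfoldings of one segment converge to a circular arc of nonzero curvature.*
- *(b) The embedding is $C^{1,1/4}$, and the same happens for almost every segment.*
- *(c) The embedding is $C^{1,\alpha}$ for all $\alpha<1/4$, and $d_N\to0$ almost everywhere.*

*Proof:* Take $U$ from Proposition 7 and $N=\lambda_q$, and unfold the segment from $x$ to $x+v$. The matrix $R_j$ is a rotation by an angle $\vartheta_j$ with $\tan\vartheta_j=\big((O_j)_{21}-(O_j)_{12}\big)/\operatorname{tr}O_j$. Put $\bar x_j=Nx^1+(j+\frac12)v^1$. By (5) and (7),
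$$\vartheta_j=\tfrac{\theta^2}{10}\operatorname{Re}\big(e^{i\bar x_j}Q(v)\big)+\theta^4\beta(v)+\theta^4\operatorname{Re}\big(c_1e^{i\bar x_j}+c_2e^{2i\bar x_j}\big)+O\Big(\theta^6+\frac{\theta\log N}N\Big),$$
where $c_1,c_2$ depend only on $v$. The term $\theta^4\beta$ is the constant part of $-\frac{\theta^4}{100}\operatorname{Re}(e^{i\bar x_j}P)\operatorname{Re}(e^{i\bar x_j}Q)$. By (2), the unfolded edges are $(H_jv+o(1))/N$.

For (a), take $\theta=\lambda^{-1/2}$, $x=0$ and $v=(0,\pi/2)$. Then $\bar x_j=0$, and (6) gives $\vartheta_j=\frac8{345N}+o(1/N)$.

For (b) and (c), take any $v$ with $v^1\notin\pi\mathbb Z$ and $\beta(v)\ne0$. The partial sums of $e^{i\bar x_j}$ and $e^{2i\bar x_j}$ are then bounded. Provided that $N\theta^6+\theta\log N\to0$, the angle of $H_k$ is $k\theta^4\beta(v)+o(1)$, uniformly in $k$.

The choice $\theta^4=1/\lambda$ gives an arc of total turning $\beta(v)$, which proves (b). The choice $\theta^4=(\log\lambda)/\lambda$ gives
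$$d_N=|v|\,\Big|\frac1N\sum_{k<N}e^{i\beta(v)k(\log N)/N}\Big|+o(1)\to0,$$
which proves (c). ∎

In case (c), dominated convergence gives $d_N\to0$ in mean square on any bounded region, so the MDS embedding of that region shrinks to a point. By contrast, the chord sums used by Isomap converge to $d_g$ along the same polylines.

### 4.4 Arbitrary manifolds

The sharp rate comes from a second effect. A geodesic acquires a kink where it is tangent to a curved family of wrinkles.

**Proposition 9:** *Let $\mathcal M$ be closed and let $1/4\le\alpha<1/2$. There are a $C^{1,\alpha}$ isometric embedding of $\mathcal M$, a constant $c>0$, and infinitely many $N$ such that*
$$d_g-d_N\ge c\,N^{1-4\alpha}$$
*on a set of pairs of measure at least $c$.*

*Proof:* **The embedding.** Choose a smooth map $p=(p^1,p^2):\mathcal M\to\mathbb R^2$ that equals $\varepsilon\big(x^1+(x^2)^2,\,x^2\big)$ in normal coordinates near some point. For small $\varepsilon$, the tensor $g-dp^tdp$ is a metric, so it is induced by a smooth embedding $\tilde p$. Take $U$ from Proposition 7 with $\theta=\kappa\lambda^{-\alpha}$, where $0<\kappa\le1$ will be fixed below. Then $u=(U\circ p,\tilde p)$ is a $C^{1,\alpha}$ isometric embedding.

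Let $N=\lambda_q$ and $\eta=\theta^2\sqrt N\le\kappa^2$. Since $\alpha<1/2$, both $\theta\log N$ and $N^{-2\alpha}$ are $o(\eta)$. In what follows, only the $o(\cdot)$ terms depend on $U$ or $\kappa$.

Consider the geodesics $\gamma:[0,1]\to\mathcal M$ whose endpoints lie in a small compact neighborhood of those of a short centered piece of the $x^2$-axis. For all of them:

- the function $\varphi=p^1\circ\gamma$ has $\varphi''>0$, $|\varphi'|<1$, and a critical point $t_*\in(1/3,2/3)$;
- $0<(p^2\circ\gamma)'<1$, and $dp$ has rank two along $\gamma$.

**The rotations.** Put $t_j=j/N$, $\Pi(t)=dp\,E(t)$ and $\omega=\Pi^t\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)\Pi$, and write $\omega_j=\omega(t_j)$. The smooth isometric embedding $(p,\tilde p)$ has overlap matrices $\mathrm{Id}+O(N^{-2})$, because the derivative of a parallel frame is normal. Hence (7) gives
$$O_j=\mathrm{Id}+\tfrac{\theta^2}5\,\Pi(t_j)^t\big(\Omega(Np(x_j),Np(x_{j+1}))-\mathrm{Id}\big)\Pi(t_j)+o(\eta/N).$$
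Taking polar factors and using (5), we get
$$R_j=e^{a_j\omega_j}+O(\theta^4)+o(\eta/N),\qquad a_j=\theta^2\operatorname{Re}\big(\psi(t_j)e^{iN\varphi(t_j)}\big),$$
where $\psi=\frac1{10}e^{i\varphi'/2}Q((p\circ\gamma)')$. By (6), $\psi(t_*)>0$.

Van der Corput's lemma [17, Lemma 4.8] states that $\sum e^{if(j)}=\int e^{if}+O(1)$ over any interval on which $f'$ is monotone and $|f'|\le1$. We apply it to $f(j)=N\varphi(j/N)$, sum by parts, and use the second-derivative bound and stationary phase [18, Ch. VIII]. This shows that $\bar a_k=\sum_{j<k}a_j$ is $O(\eta)$ for all $k$, and that $S_k=\sum_{j<k}a_j\omega_j$ satisfies
$$S_k=\begin{cases}O(\theta^2),&k\le N/4,\\[2pt] \eta\,\psi(t_*)\sqrt{2\pi/\varphi''(t_*)}\,\cos\!\big(N\varphi(t_*)+\tfrac\pi4\big)\,\omega(t_*)+O(\theta^2),&k\ge3N/4.\end{cases}\tag{8}$$

To pass from sums to products, set $M_k=e^{a_0\omega_0}\cdots e^{a_{k-1}\omega_{k-1}}\,e^{-\bar a_k\omega_k}$. Then
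$$M_{k+1}=M_k\,e^{\bar a_{k+1}\omega_k}e^{-\bar a_{k+1}\omega_{k+1}}=M_k\big(\mathrm{Id}-\bar a_{k+1}(\omega_{k+1}-\omega_k)+O(\eta^2/N)\big).$$
Therefore $M_k=\mathrm{Id}-\sum_{j<k}\bar a_{j+1}(\omega_{j+1}-\omega_j)+O(\eta^2)$. Summing by parts and using $N\theta^4=\eta^2$, we obtain
$$H_k=\mathrm{Id}+S_k+O(\eta^2)+o(\eta).\tag{9}$$

**The kink.** The value $\varphi(t_*)$ is a smooth function of the endpoints. It has no critical points: its variation along a Jacobi field $Z$ is $dp^1(Z(t_*))$, and $Z(t_*)$ is arbitrary. For large $N$, the cosine in (8) therefore has modulus at least $1/2$ on a set of pairs of measure at least $c$.

Let $e$ be the direction of $\gamma$ in the parallel frame. The vector $\Pi(t_*)e$ is a nonzero multiple of $(0,1)^t$, and $\Pi^t$ is injective, so $|\omega(t_*)e|\ge c$. Fix $\kappa$ small. On the set above, (8) and (9) give $|H_ke-H_je|\ge c\eta$ whenever $j\le N/4$ and $k\ge3N/4$.

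Finally, the vectors $\mathbf v_j=N(\mathbf y_{j+1}-\mathbf y_j)/d_g$ have norm at most $1$. By (2) they equal $H_je+o(\eta)$. Hence
$$\Big(\frac{d_N}{d_g}\Big)^2=\frac1N\sum_j|\mathbf v_j|^2-\frac1{2N^2}\sum_{j,k}|\mathbf v_j-\mathbf v_k|^2\le1-c\,\eta^2 .$$
Since $\eta^2=\kappa^4N^{1-4\alpha}$, the claim follows. ∎

## 5 Conclusions

Unfolding has two critical exponents. Correctness along every geodesic cannot be guaranteed at $C^{1,1/2}$. Correctness along most paths, which is what MDS needs, is guaranteed precisely above $C^{1,1/4}$.

Several questions remain open. Dijkstra paths computed from ambient edge lengths depend on the embedding and may follow its wrinkles, so Proposition 4 does not cover them. Nor does it cover tangent planes estimated by PCA at the scale of one edge. Our counterexamples have high codimension, and we do not know whether $1/4$ is also sharp for surfaces in $\mathbb R^3$. The logarithmic factor in Proposition 5 may be removable.

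## A Proof of Proposition 1

**Mollification.** Let $u_m$ be the convolution of $u$ with a smooth, even, compactly supported kernel at scale $h_m$. Put $z_m=u_m-u_{m-1}$ for $m\ge1$, and $z=u-u_0=\sum_mz_m$. The standard estimates are
$$|\partial^ru_0|\le C\theta h^{1-r}\ \ (r\ge2),\qquad|\partial^rz_m|\le C\theta_mh_m^{1-r},\qquad|\partial^rD(u_m-u_0)|\le C\theta h_m^{-r}\ \ (r\ge0).\tag{A.1}$$

For maps $a,b$ into $\mathbb R^D$, write $a^w(x)=a(x+w)$ and $[a,b]=Da^tDb-Db^tDa$. The bracket is antisymmetric. For smooth maps it is also a divergence:
$$[a,b]_{il}=\partial_i(a\cdot\partial_lb)-\partial_l(a\cdot\partial_ib).$$

**Use of the isometry.** Apply the identity $|\int_0^1b|^2=\int_0^1|b|^2-\frac12\iint|b(t)-b(t')|^2$ to the derivative of $u$ along a coordinate segment. For $p,q$ within $Ch_m$ of $x$, it gives
$$|u(p)-u(q)|^2=g_x(p-q,p-q)+O(h_m^2\theta_m^2).$$
For kernels $k_1,k_2$ of mean zero, we also have
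$$(k_1*u)(x)\cdot(k_2*u)(x)=-\tfrac12\iint k_1(x-p)\,k_2(x-q)\,|u(p)-u(q)|^2\,dp\,dq .$$

Take $k_1,k_2$ to be derivatives of the mollifiers, of orders $r_1,r_2\ge1$, at scales $h_m$ or $h_{m-1}$. Replacing $u$ by a linear map with metric $g_x$ changes the right side by $O(\theta_m^2h_m^{2-r_1-r_2})$. For a linear map, the product is an entry of $g_x$ if $r_1=r_2=1$, and is zero otherwise. With $\tilde g=Du_0^tDu_0$, the Leibniz rule and $h\le\theta^2$ now give
$$|[u_{m-1},u_m]|\le C\theta_m^2,\qquad|\partial^r(\tilde g-g)|\le C\theta^2h^{-r}\quad(r\le2).\tag{A.2}$$

**Decomposition.** Put $B=\frac12[u_0,z]$. Since $[u_0,z_m]=[u_{m-1},u_m]+[u_0-u_{m-1},z_m]$, estimates (A.1) and (A.2) give $|B|\le C\theta^2$. By bilinearity,
$$[u,u^w]=2(B^w-B)+[u_0,u_0^w]+\sum_{m\ge1}\Big([z_m+z_m^w,\,u_0^w-u_0]+[z_m,\,(u_m-u_0)^w]-[z_m^w,\,u_{m-1}-u_0]\Big).$$
Each bracket $[a,b]$ in the $m$-th summand satisfies $|\partial^r_{x,w}a|\le C\theta_mh_m^{1-r}$ and $|\partial^r_{x,w}Db|\le C\theta h_m^{-r}$. It is therefore a divergence whose potential obeys (1).

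For the remaining bracket, write $\partial_w$ for the directional derivative in $x$ along $w$, and set
$$b_t=(\partial_wu_0)^{tw},\qquad a_t=\int_0^t\tau\,D^2u_0(x+\tau w)(w,w)\,d\tau .$$
Then $u_0^w-u_0=\int_0^1b_t\,dt$. Taylor's formula gives $u_0=u_0^{tw}-tb_t+a_t$, so
$$[u_0,u_0^w]=\int_0^1\Big([u_0,\partial_wu_0]^{tw}+[a_t,b_t]\Big)\,dt .$$
By (A.1), $[a_t,b_t]$ is a divergence obeying (1) with $m=0$. Next,
$$[u_0,\partial_wu_0]_{il}=\sum_k(\partial_l\tilde g_{ik}-\partial_i\tilde g_{lk})\,w^k .$$
By (A.2), the contribution of $\tilde g-g$ is another such divergence. The contribution of $g$ is twice the skew part of $g\,\Gamma(w)$ at $x$, up to $O(h^2)$. Altogether,
$$\operatorname{skew}\big(Du^tDu^w\big)=\tfrac12[u,u^w]=\operatorname{skew}\big(g\,\Gamma(w)\big)+B^w-B+\sum_m\operatorname{div}f_m+O(h^2).\tag{A.3}$$

**Conclusion.** The right side of (A.3) is $O(\theta^2)$. The symmetric part of $Du^tDu^w$ is
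$$\tfrac12(g+g^w)-\tfrac12(Du^w-Du)^t(Du^w-Du).$$
Hence $Du^tDu^w=g(x)+O(\theta^2)$. Parallel transport gives $E_{j+1}=(\mathrm{Id}-\Gamma(w_j))E_j+O(h^2)$, so
$$O_j=E_j^t\big(Du^tDu^{w_j}-g\,\Gamma(w_j)\big)E_j+O(h\theta^2)=\mathrm{Id}+O(\theta^2).$$
Taking skew parts and using (A.3) proves (3). Expanding $R_j=O_j(O_j^tO_j)^{-1/2}$ proves the first half of (2). The bound $\mathrm{Id}+O(\theta^2)$ also holds for the overlap of $x_j$ with each intermediate point of the edge. Integrating it along the edge proves the second half. ∎

## B Proof of Proposition 7

We construct smooth maps $V_q:\mathbb R^2\to\mathbb R^{18}$, starting from $V_0(x)=(x,0)$. Each difference $V_q-V_0$ is $2\pi$-periodic, and $|DV_q-DV_0|\le1/2$.

**Adding one wrinkle.** Given $V=V_{q-1}$, project the last sixteen coordinate vectors onto its normal space and orthonormalize them. This gives a smooth periodic normal frame $\nu$. For a large integer $\lambda$, put $\varepsilon=1/(\theta\lambda)\le C\lambda^{-1/2}$ and
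$$V_q(x)=V(x)+\frac\theta\lambda\,\nu(x)\,Y(\lambda x),$$
where $Y$ is $2\pi\lambda$-periodic. Since $DV^t\nu=0$,
$$DV_q^tDV_q=DV^tDV+\theta^2\big(\mathrm{Id}+r(Y)(\lambda x)\big),\qquad r(Y)=DY^tDY-\mathrm{Id}+\varepsilon\,\mathcal R(Y).$$
Here $\mathcal R$ is a polynomial of degree at most two in $(Y,DY)$. Its coefficients, together with all their derivatives in $y=\lambda x$, are bounded uniformly in $\lambda$.

Start from $Y=W$, for which $r(Y)=O(\varepsilon)$. Suppose that $Y=W+O(\varepsilon)$ and $r=r(Y)=O(\varepsilon^n)$, with all derivatives. Because $W$ is free, there is a unique $Z$ in the span of its first and second derivatives with
$$Z\cdot\partial_iW=0,\qquad Z\cdot\partial_{il}W=r_{il}/2 .$$
This $Z$ is $O(\varepsilon^n)$ and satisfies $DW^tDZ+DZ^tDW=-r$. Hence $r(Y+Z)=O(\varepsilon^{n+1})$. After a number of such corrections depending only on $q$, and for large $\lambda$, we have
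$$DV_q^tDV_q=DV^tDV+\theta^2\,\mathrm{Id}+r_q,\qquad\|r_q\|_{C^q}\le\lambda^{-2}.$$

If $|x-x'|\le C_0/\lambda$, then $DV(x)^t\nu(x')$ and $\nu(x)^t\nu(x')-\mathrm{Id}$ are $O(1/\lambda)$. Using $Y=W+O(\varepsilon)$, we get
$$DV_q(x)^tDV_q(x')=DV(x)^tDV(x')+\theta^2\,\Omega(\lambda x,\lambda x')+O(\theta/\lambda).\tag{B.1}$$
The constant in (B.1) is at most $(1+C_0)C_q$, where $C_q$ depends on $q$ and $V$ but not on $\lambda$.

**Choosing the frequencies.** Put $\lambda_0=2$ and $\theta_q=\theta(\lambda_q)$. We take $\lambda_q\ge2\lambda_{q-1}$ so large that:

- $\log\lambda_q$ exceeds both $C_q$ and $\|DV_{q-1}\|_{C^2}$;
- $\theta_q\le c\,2^{-q}\lambda_{q-1}^{-2}$ for a small absolute constant $c$;
- $|D(V_q-V_{q-1})|\le C\theta_q$ and $|D^2(V_q-V_{q-1})|\le C\theta_q\lambda_q$, with $C$ depending only on $W$.

These choices preserve $|DV_q-DV_0|\le1/2$, and $V_q$ converges in $C^1$ to a map $V_\infty$. If $\theta(\lambda)=O(\lambda^{-\alpha})$, then $V_\infty$ is $C^{1,\alpha}$, because
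$$|DV_\infty(x)-DV_\infty(x')|\le C\sum_q\lambda_q^{-\alpha}\min(1,\lambda_q|x-x'|)\le C|x-x'|^\alpha .$$

**Making the map isometric.** The metric of $V_\infty$ is $\mathrm{Id}+\sum_q(\theta_q^2\,\mathrm{Id}+r_q)$. It is smooth, periodic, and at most $\frac94\mathrm{Id}$. Nash's theorem on the torus provides a smooth periodic map $V^\flat$ with metric $4\,\mathrm{Id}-DV_\infty^tDV_\infty$. Then
$$U=\tfrac1{\sqrt5}\,(x,\,V_\infty,\,V^\flat)$$
is isometric. It is a graph over the plane, hence an embedding, and it has property 1.

To prove (7), fix $q$ and write $\lambda=\lambda_q$ and $\theta=\theta_q$. Replacing $V_\infty$ by $V_q$ changes the overlap by $O(\lambda^{-2})$. The smooth map $\Phi=(x,V_{q-1},V^\flat)$ has metric $(5-\theta^2)\mathrm{Id}+O(\lambda^{-2})$ in $C^1$, and its third derivatives are $O(\log\lambda)$. The products $\partial_i\Phi\cdot\partial_{kl}\Phi$ are linear combinations of first derivatives of that metric. Taylor's formula therefore gives
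$$D\Phi(x)^tD\Phi(x')=(5-\theta^2)\,\mathrm{Id}+O(\lambda^{-2}\log\lambda)$$
for $|x-x'|\le C_0/\lambda$. Adding the wrinkle term from (B.1) and dividing by $5$ yields (7). ∎
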